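# Sharp Scaling Laws for Contraction and Robustness of Primal-Dual Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**—Contraction analysis bounds the errors of primal-dual (PD) dynamics by the inverse of an exponential rate, and this rate vanishes as the network grows. We determine how the worst-case errors actually scale. Let $\kappa$ be the condition number of the cost, $\underline\sigma$ the smallest nonzero singular value of the constraint matrix, and $\theta=\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^2$. We prove that the primal parts of any two trajectories approach each other at the rate $t^{-(1-\theta)/2}$, uniformly over all constraint matrices. The peak primal error under bounded gradient perturbations is $O(\underline\sigma^{-\theta})$, and the error in tracking a moving optimum is $O(\underline\sigma^{-1-\theta})$. All three orders are attained on rings of agents with vector variables. Around a fixed optimum, the worst peak error is only of order $\sqrt{\log(1/\underline\sigma)}$. Neither augmentation nor filtering of the multipliers lowers $\theta$. Finally, in a hierarchy of $N$ widely separated time-scales, every exact linear algorithm can amplify perturbations by nearly $\big((\kappa+1)/(2\sqrt\kappa)\big)^N$, and PD dynamics meets this limit up to a constant factor.

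**Index Terms**—Primal-dual dynamics, contraction, peak gain, network scaling, hierarchical architecture

## I. Introduction

A large network has many time-scales even when its components are identical. Neighbors agree quickly, while distant regions agree slowly. The PD algorithm of Arrow, Hurwicz and Uzawa [2] suits such networks because its equations are local. For the same reason, one wants to know what happens to its robustness when the local parameters stay fixed and the network grows.

Nguyen, Vu, Turitsyn and Slotine [1] used contraction analysis [3] to study this robustness. They constructed a metric in which PD dynamics contracts at a rate $\beta>0$, bounded perturbation and tracking errors by multiples of $1/\beta$, and derived recursive estimates for layered systems. Explicit rates and extensions to distributed, time-varying and augmented dynamics appear in [4]–[8]. However, $\beta$ cannot exceed the rate of the slowest mode, which is of order $n^{-2}$ on a ring of $n$ agents. A bound proportional to $1/\beta$ therefore grows at least like $n^2$, whichever metric is chosen. This paper finds the true growth.

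### A. The PD algorithm on a large network

For the problem of minimizing $g(x,t)$ subject to $Ex=q(t)$, the PD dynamics of $z=(x,\nu)$ is

$$\dot x=-\partial_xg(x,t)-E^T\nu,\qquad \dot\nu=Ex-q(t).\tag{1}$$

The constant matrix $E$ may have any size and rank. We assume that $q$, $\partial_xg$ and $\partial_{xx}g$ are continuous, and that

$$mI\preceq\partial_{xx}g\preceq LI,\qquad \kappa=L/m>1.\tag{2}$$

A change of time unit gives $mL=1$, which we assume throughout. We write $\underline\sigma\in(0,1/2]$ for a lower bound on the nonzero singular values of $E$. For the incidence matrix of a ring, $\underline\sigma$ is of order $1/n$. The results are governed by the exponents

$$\theta=\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2,\qquad \gamma=\frac{1-\theta}{2}=\frac{2\sqrt\kappa}{(\sqrt\kappa+1)^2}.\tag{3}$$

### B. Contributions

Section II proves contraction of the primal variables at the rate $t^{-\gamma}$, with an absolute constant, and shows that $\gamma$ is optimal even for autonomous problems. Section III derives the following worst-case orders for the primal error, each with a matching lower bound.

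| Source of error | Order of $1/\beta$ | Exact order |
|---|---|---|
| Optimum moving at unit speed | $\underline\sigma^{-2}$ | $\underline\sigma^{-1-\theta}$ |
| Unit perturbation of a trajectory | $\underline\sigma^{-2}$ | $\underline\sigma^{-\theta}$ |
| Unit perturbation at a fixed optimum | $\underline\sigma^{-2}$ | $\sqrt{\log(1/\underline\sigma)}$ |

That section also shows that a broad class of modified algorithms cannot improve on $\theta$, and finds the exact amplification per layer of a hierarchy. Section IV interprets the results for frequency control.

Input-to-state stability around fixed saddle points is studied in [9], and mean-square performance for quadratic costs in [10]. The last two rows of the table show that robustness around a trajectory is polynomially worse than robustness around a fixed saddle point.

Several of our tools come from elsewhere. Describing a gradient by a quadratic sector inequality is standard [11]. Power weights in time are used in maximal regularity theory [12], [13]. Parabolic equations with rough coefficients retain some extra time integrability [14], but self-similar examples show that this gain can be arbitrarily small [15], [16]. Like those examples, ours prescribe a solution first and then solve for the coefficients. We are not aware of an earlier determination of the exponents (3).

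## II. Network-independent contraction of PD dynamics

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced norm. The letters $c,C$ denote positive constants that depend only on $\kappa$ unless stated otherwise. Set

$$a=\frac{L+m}2=\frac{\kappa+1}{2\sqrt\kappa},\qquad b=\frac{L-m}2,\qquad A=a+1.$$

Then $a^2-b^2=1$, $A>2$, $\gamma=1/A$ and $\theta A=a-1$.

Call a symmetric matrix *admissible* if its eigenvalues lie in $[m,L]$. Take two solutions of (1), one of them with a bounded measurable perturbation $d(t)$ added to the primal equation. Their difference, again denoted by $z=(x,\nu)$, satisfies

$$\dot x=-H(t)x-E^T\nu+d,\qquad \dot\nu=Ex.\tag{4}$$

Here $H(t)$ is the average of the Hessian over the segment joining the two solutions, so it is admissible. Conversely, every continuous admissible $H(t)$ arises from the cost $\frac12x^TH(t)x$.

We use admissibility through the form

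$$Q(x,f)=|f-ax|^2-b^2|x|^2=|f+x|^2-2A\langle f,x\rangle.\tag{5}$$

It satisfies $Q(x,Hx)\le0$. The next lemma is a converse.

**Lemma 1.** *Suppose $\epsilon\ge0$, $|x|+\epsilon>0$ and $|w|\le b(|x|+\epsilon)$. The matrix*

$$S=\frac{wx^T+xw^T-\langle w,x\rangle I}{(|x|+\epsilon)^2}$$

*satisfies $\|S\|\le|w|/(|x|+\epsilon)$ and $|w-Sx|\le2b\epsilon$. In particular, $aI-S$ is admissible.*

*Proof.* The eigenvalues of the numerator are among $\pm|w||x|$ and $-\langle w,x\rangle$, which gives the first bound. The numerator maps $x$ to $|x|^2w$. Hence $|w-Sx|=|w|\big(1-|x|^2/(|x|+\epsilon)^2\big)\le2\epsilon|w|/(|x|+\epsilon)$. ∎

### A. A metric that depends on the remaining time

We fix the instant at which the error is measured and let the metric depend on the time remaining until then. It is built separately for each singular value $\sigma$ of $E$. In this subsection a prime denotes differentiation in the backward time $s$.

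**Lemma 2.** *Let $s_0=260A$, $\omega(s)=s^{-2\gamma}$ and $U=x^2+\nu^2$, with $x,\nu$ scalar. For every $\sigma\ge0$ there are nonnegative quadratic forms $R_s(x,\nu)$, $s\ge s_0$, such that*

$$AU-R_{s_0}\ge\tfrac A4x^2\tag{6}$$

*and, along every solution of $x'=-x+\sigma\nu+h$, $\nu'=-\sigma x$,*

$$(\omega R)'\le\omega\,(h^2-2U/s).\tag{7}$$

*Proof.* **Fast modes.** Suppose $\sigma^2\ge1/(128A)$. Let

$$G=\tfrac12x^2+\nu^2+\tfrac12(x-\nu/\sigma)^2,$$

so that $G\le\frac12(3+\sigma^{-2})U\le65AU$. Differentiation gives

$$G'=-U+h(2x-\nu/\sigma)\le-\tfrac12U+\tfrac12(4+\sigma^{-2})h^2\le-\tfrac12U+65Ah^2.$$

Take $R=4G/s$. Since $\omega/s$ decreases, (7) follows. Since $R_{s_0}\le U$, so does (6).

**Slow modes.** Suppose $\sigma^2<1/(128A)$. Let $\mu$ be the smaller root of $\mu(1-\mu)=\sigma^2$ and put $\bar\mu=1-\mu$. Then $\mu\le1/(64A)$. In the orthonormal coordinates

$$\xi=\sqrt{\bar\mu}\,\nu-\sqrt\mu\,x,\qquad \eta=\sqrt{\bar\mu}\,x+\sqrt\mu\,\nu,$$

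the equations are triangular:

$$\xi'=-\mu\xi-\sqrt\mu\,h,\qquad \eta'=-\bar\mu\eta+\sqrt{\bar\mu}\,(h+2\sqrt\mu\,\xi).$$

Define

$$R=r\xi^2+\frac{4\eta^2}{s},\qquad r=r_0+\phi,\qquad r_0=\frac{1}{\gamma+\mu(s-48A)},\qquad \phi=32A\mu.$$

From $(\eta^2)'\le-\frac12\eta^2+2h^2+8\mu\xi^2$ we obtain

$$(4\omega\eta^2/s)'\le\frac\omega s\left(-2\eta^2+8h^2+32\mu\xi^2\right).\tag{8}$$

For the other term, let $\mathcal R=-r'+(2\gamma r-2)/s+2\mu r-\mu r^2$. Using $r_0'=-\mu r_0^2$, we find

$$\mathcal R=\frac{96A\mu r_0+64\mu}{s}+\mu\phi\,(2-2r_0-\phi).$$

We have $\phi\le1$, $r_0\le A$ and $\mu r_0\le2/s$. Thus $2-2r_0-\phi\ge-r_0^2$, and the last term is at least $-64A\mu r_0/s$. Also $r^2\le2Ar_0+2$. Therefore

$$\mathcal R\ge\frac\mu s(64+32Ar_0)\ge\frac\mu s(32+16r^2).$$

Young's inequality gives $-2r\sqrt\mu\,\xi h\le(1-8/s)h^2+(1+16/s)\mu r^2\xi^2$. It follows that

$$(\omega r\xi^2)'\le\omega\left[\Big(1-\frac8s\Big)h^2-\frac{2+32\mu}{s}\,\xi^2\right].$$

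Adding (8) proves (7).

It remains to check (6). With $v=212A^2\mu$,

$$A-r_0(s_0)=\frac{Av}{1+v}\ge\frac A2\min(v,1)\ge64A\mu.$$

Hence $AU-R_{s_0}\ge32A\mu\xi^2+\frac A2\eta^2$. Since $x=\sqrt{\bar\mu}\,\eta-\sqrt\mu\,\xi$, this implies (6). ∎

**Theorem 3.** *For every matrix $E$, every solution of (4) with $d=0$ satisfies*

$$|x(t)|\le46\,(1+t)^{-\gamma}\,|z(0)|.\tag{9}$$

*In particular, (9) holds for the difference of any two trajectories of (1).*

*Proof.* Put $f=Hx$. Use singular vector bases of $E$, adding identically zero coordinates to equalize the primal and dual dimensions. Each mode then obeys $\dot x_j=-f_j-\sigma_j\nu_j$, $\dot\nu_j=\sigma_jx_j$.

Parametrize the times $\tau\in[0,t]$ by $s=s_0+t-\tau$. Each mode satisfies the equations of Lemma 2 with $h_j=f_j+x_j$, and $U_j'=2f_jx_j$. Let $W=\omega\sum_j(AU_j-R_j)$. Since $A\omega'=-2\omega/s$, inequality (7) and identity (5) give

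$$W'\ge\omega\sum_j(2Af_jx_j-h_j^2)=-\omega\,Q(x,f)\ge0.$$

Consequently

$$\tfrac A4s_0^{-2\gamma}|x(t)|^2\le W(s_0)\le W(s_0+t)\le A(s_0+t)^{-2\gamma}|z(0)|^2.$$

Finally, $2s_0^\gamma=2(260A)^{1/A}\le2\sqrt{520}<46$ because $A\ge2$. ∎

### B. Tightness of the exponent

The *$n$-ring* has agents $k\in\mathbb Z_n$ with vector variables $x^k$, a cost that is a sum over agents, and $(Ex)^k=x^{k+1}-x^k$. Its nonzero singular values are $\sigma_j=2\sin(\pi j/n)$.

Although the cost is separable, it can couple these modes arbitrarily. Given indices $j_1,\dots,j_p$, possibly repeated, set

$$\Omega=\operatorname{diag}\big(e^{2\pi \mathrm{i}j_l/n}\big),\qquad (\iota v)^k=n^{-1/2}\Omega^kv\in\mathbb C^p\cong\mathbb R^{2p}.\tag{10}$$

Then $\iota$ is an isometry and $E^TE\,\iota=\iota\operatorname{diag}(\sigma_{j_l}^2)$. If $H$ is an admissible $p\times p$ matrix, the block diagonal matrix with blocks $\Omega^kH\Omega^{-k}$ is admissible and maps $\iota v$ to $\iota Hv$. It therefore suffices to construct examples in modal coordinates.

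Every mode will follow the same profile on its own time-scale. Let

$$Y(u)=(1+Au)e^{-u},\qquad \Psi(u)=A^2(1+Au)e^{-2u},\qquad \Phi=Q(-Y',-Y).$$

Since $Y'=(a-Au)e^{-u}$, expansion of (5) gives the identity that determines $\theta$:

$$\Phi(u)=A^2\big(2Au^2-2\theta Au-\theta\big)e^{-2u}=-\theta\Psi(u)-u\Psi'(u).\tag{11}$$

We also need to replace an integral over time-scales by a sum over modes.

**Lemma 4.** *Let $0<\mu_1<\dots<\mu_J\le1$ satisfy $c(j/n)^2\le\mu_j\le C(j/n)^2$ and $\mu_{j+1}-\mu_j\le C\mu_j/j$. Let $0<\vartheta<1$ and $0\le\rho(\mu)\le\mu^{\vartheta-1}$. There are weights $0\le c_j\le C\mu_1^\vartheta j^{2\vartheta-1}$, with sum $\int_{\mu_1}^{\mu_J}\rho$, such that*

$$\Big|\sum_jc_jF(\mu_j)-\int_{\mu_1}^{\mu_J}F\rho\,d\mu\Big|\le C\mu_1^\vartheta\sup_{0<\mu\le1}\mu^2|F''(\mu)|.$$

*The constants may depend on $\vartheta$.*

*Proof.* Define the weights by integrating the piecewise linear interpolant of $F$ against $\rho$. On $[\mu_j,\mu_{j+1}]$, the mass of $\rho$ is at most $C\mu_1^\vartheta j^{2\vartheta-1}$ and the interpolation error is at most $Cj^{-2}\sup\mu^2|F''|$. The series $\sum j^{2\vartheta-3}$ converges. ∎

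**Lemma 5.** *Let $n\ge32$. On the $n$-ring with local dimension $2\lfloor n/16\rfloor+2$, there is a smooth block diagonal $H(t)$, $-n^2\le t\le0$, with eigenvalues in $(m,L)$ and the following property. System (4) with $d=0$ has a solution $x=\dot y$, $\nu=Ey$ with*

$$|x(0)|\ge c,\qquad |z(t)|\le Cn^{1-\theta},\qquad |y(t)|\le Cn^{2-\theta}.\tag{12}$$

*Proof.* Let $J=\lfloor n/16\rfloor$. For $1\le j\le J$ we have $\sigma_j<2/5$. Let $\mu_j\le1/5$ be the smaller root of $\mu(1-\mu)=\sigma_j^2$. This root is a smooth increasing function of $\sigma_j^2$, comparable to it, so Lemma 4 applies. Moreover $\mu_{2j}\ge2\mu_j$ when $2j\le J$, because $\sigma_{2j}^2\ge2\sigma_j^2$ and $\mu/\sigma^2$ increases with $\sigma$.

Take the weights $c_j$ for $\vartheta=\theta$ and $\rho=\mu^{\theta-1}e^{-4a\mu}$. With $s=-t\ge0$, define

$$y_j=\frac{\sqrt{c_j}}{\mu_j}Y(\mu_js),\qquad x_j=\dot y_j,\qquad f_j=-\ddot y_j-\sigma_j^2y_j.$$

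Writing $u=\mu_js$, we have $x_j=-\sqrt{c_j}\,Y'(u)$ and $f_j=\sqrt{c_j}\,(-Y(u)+2A\mu_je^{-u})$. Thus

$$Q(x_j,f_j)=c_j\big[\Phi(u)+4A^2\mu_j(a-1+\mu_j-Au)e^{-2u}\big]\le c_jF_s(\mu_j),$$

where $F_s(\mu)=\Phi(\mu s)+4a\mu\Psi(\mu s)$. By (11),

$$\rho F_s=-\partial_\mu\big[\mu^\theta e^{-4a\mu}\Psi(\mu s)\big].$$

The function $\Psi$ is positive and bounded, and $\mu^2|F_s''(\mu)|\le C$ uniformly in $s\ge0$. Lemma 4 therefore yields a constant $C_1$ with

$$\sum_{j=1}^JQ(x_j,f_j)\le C_1\mu_1^\theta\qquad\text{for all }t\le0.$$

One more mode absorbs this remainder. Give it the index $0$ and the singular value $\sigma_1$. Let $\mu_0\in[\sigma_1^2/a,\mu_1]$ be the smaller root of $\mu(a-\mu)=\sigma_1^2$, and set

$$c_0=2C_1\mu_1^\theta/b^2,\qquad y_0=-\sqrt{c_0}\,e^{-\mu_0t}/\mu_0.$$

Defining $x_0,f_0$ as above gives $f_0=ax_0$. Hence $Q(x_0,f_0)\le-b^2c_0$ for $t\le0$.

The full vectors now satisfy $Q(x,f)<0$. Lemma 1 with $\epsilon=0$ and $w=ax-f$ gives a smooth $H(t)$, with eigenvalues in $(m,L)$, such that $f=Hx$. After the embedding (10) we have $\ddot y+H\dot y+E^TEy=0$, which is (4).

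For the bounds, note that $|x(0)|^2\ge a^2\int_{\mu_1}^{\mu_J}\rho\ge c$, since $\mu_J\ge\max(c,2\mu_1)$. On $[-n^2,0]$,

$$|z|^2\le C\sum_{j\ge0}\frac{c_j}{\mu_j}\le C\mu_1^{\theta-1},\qquad |y|^2\le C\sum_{j\ge0}\frac{c_j}{\mu_j^2}\le C\mu_1^{\theta-2}.$$

As $\mu_1$ is of order $n^{-2}$, this is (12). ∎

**Theorem 6.** *For every $t\ge0$ there are a problem on a ring and two distinct trajectories of (1) with*

$$|x_1(t)-x_2(t)|\ge c\,(1+t)^{-\gamma}\,|z_1(0)-z_2(0)|.$$

*If each agent is given one additional unconstrained variable, the cost can be chosen smooth and independent of time, with $q=0$.*

*Proof.* Use Lemma 5 on $[-t,0]$ with $n=\max(32,\lceil\sqrt t\,\rceil)$, and shift time.

For the second claim, the additional variable $\chi$ serves as a clock. For each agent, choose a smooth, compactly supported, symmetric $S(\chi)$ with $\sup\|S\|<b$, such that $aI-S(e^{-a\tau})$ is that agent's block of $H(\tau)$ on $[-n^2,0]$. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ below $-2$ and to $0$ above $-1$. Give the agent the cost

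$$\tfrac a2\big(|x|^2+\chi^2\big)-\tfrac12\psi(\epsilon\log|x|)\,x^TS(\chi)x.$$

The second term is supported in $|x|\le e^{-1/\epsilon}$. Its Hessian is therefore $-\operatorname{diag}(\psi S,0)+o(1)$, uniformly as $\epsilon\to0$, and (2) holds for small $\epsilon$.

The curve $x=0$, $\nu=0$, $\chi=e^{-a\tau}$ is a trajectory. Its variational equation in $(x,\nu)$ is the system of Lemma 5. A sufficiently close second trajectory gives the claim. ∎

## III. Applications

The polynomial estimate describes the dynamics up to times of order $\underline\sigma^{-2}$, after which exponential contraction takes over. We combine the two using a variant of the skew metric of [1], [4].

**Lemma 7.** *Every solution of (4) with $d=0$ satisfies*

$$|x(t)|\le C(1+t)^{-\gamma}e^{-c\underline\sigma^2t}|z(0)|.\tag{13}$$

*If $\nu(0)\in\operatorname{range}E$, then also $|z(t)|\le Ce^{-c\underline\sigma^2t}|z(0)|$.*

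*Proof.* The component of $\nu$ in $\ker E^T$ is constant and does not affect $x$, so we discard it. With $E^+$ the pseudoinverse,

$$\frac d{dt}\langle x,E^+\nu\rangle\le|x|^2+\frac L{\underline\sigma}|x||\nu|-|\nu|^2\le\frac{C}{\underline\sigma^2}|x|^2-\frac12|\nu|^2.$$

Also $\frac d{dt}|z|^2\le-2m|x|^2$. For a small constant $c$, the form $V=|z|^2+c\underline\sigma^2\langle x,E^+\nu\rangle$ is thus comparable to $|z|^2$ and decays at a rate of order $\underline\sigma^2$. This is the second claim. Apply it on $[0,t/2]$ and Theorem 3 on $[t/2,t]$ to get (13). ∎

### A. Robustness and tracking

**Theorem 8.** *Let $z^{\rm pd}$ solve (1).*

*(a) If $z$ solves (1) with $d(t)$ added to the primal equation, then*

$$\limsup_{t\to\infty}|x-x^{\rm pd}|\le C\,\underline\sigma^{-\theta}\,\sup_t|d|.$$

*(b) If $z^\star(t)$ is a Lipschitz path of instantaneous saddle points, then*

$$\limsup_{t\to\infty}|x^{\rm pd}-x^\star|\le C\,\underline\sigma^{-1-\theta}\,\sup_t|\dot z^\star|.$$

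*When the initial error is zero, these bounds hold at all times. Both orders are attained, up to constant factors, on the $n$-ring for every $n\ge32$, with $\underline\sigma=\sigma_1$.*

*Proof.* By Lemma 7, we may assume that the initial error is zero.

For (a), let $|d|\le1$ and fix $t$. Split $d$ into its restrictions to the windows $2^k-1\le t-\tau<2^{k+1}-1$, $k\ge0$. Solutions of (4) obey $\frac d{dt}|z|^2\le|d|^2/(2m)$. The response to the $k$th piece therefore has norm at most $C2^{k/2}$ at the end of its window. It then evolves freely for a time $2^k-1$. By (13) and superposition,

$$|x(t)|\le C\sum_{k\ge0}2^{k\theta/2}e^{-c\underline\sigma^22^k}\le C\underline\sigma^{-\theta}.$$

For (b), the error $z^{\rm pd}-z^\star$ solves (4) with the forcing $-\dot z^\star$ in place of $(d,0)$. Integrating (13) in time gives the factor $C\underline\sigma^{-2(1-\gamma)}=C\underline\sigma^{-1-\theta}$.

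For the lower bounds, take $H,y,z$ from Lemma 5. Let $\zeta$ be smooth, equal to $0$ near $-n^2$ and to $1$ near $0$, with $|\dot\zeta|\le Cn^{-2}$ and $|\ddot\zeta|\le Cn^{-4}$. The pair $\big(\frac d{dt}(\zeta y),\,\zeta Ey\big)$ solves (4) from rest with

$$d=\ddot\zeta y+2\dot\zeta\dot y+\dot\zeta Hy.$$

By (12), $|d|\le Cn^{-\theta}$, while the primal error at time $0$ is at least $c$. This matches (a).

Next choose $z^\star$ with $\dot z^\star=-\dot\zeta z$, so that $|\dot z^\star|\le Cn^{-1-\theta}$. It is a path of saddle points for

$$g=\tfrac12(x-x^\star)^TH(x-x^\star)-\langle\nu^\star,Ex\rangle,\qquad q=Ex^\star.$$

The curve $z^\star+\zeta z$ solves (1), and its primal error at time $0$ is at least $c$. This matches (b).

To obtain lower bounds on the upper limits, repeat either episode indefinitely. Between episodes, switch off the forcing and return $H$ continuously to its initial value. By Lemma 7, long pauses make the influence of earlier episodes negligible. ∎

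The clock construction of Theorem 6, with a small multiple of $d$, shows that an autonomous problem also attains the order in (a) over a finite horizon. Its nominal trajectory is then in motion. If the nominal trajectory is an equilibrium, the growth is much slower, even for nonquadratic costs.

**Theorem 9.** *Let $g$ and $q$ be independent of time, let $\|E\|\le2$, and let $z^\star$ be a saddle point. A solution that starts at $z^\star$, with $d$ added to the primal equation, satisfies*

$$\sup_t|x-x^\star|\le C\sqrt{\log(1/\underline\sigma)}\,\sup_t|d|.$$

*This order is attained on the $n$-ring with scalar variables and $g=\frac12|x|^2$.*

*Proof.* After a translation we may assume $z^\star=0$, $q=0$, $g(0)=0$ and $\nabla g(0)=0$. Let $|d|\le1$, and let $F=(F_x,F_\nu)$ be the unperturbed vector field. We use a mixed potential of Brayton–Moser type [17]:

$$B(z)=\frac1m|F(z)|^2-g(x)-\langle\nu,Ex\rangle.$$

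Differentiation gives $|\nabla B|^2\le4K|F|^2$ for some $K=K(\kappa)$, and

$$\langle\nabla B,F\rangle=-\frac2mF_x^T\nabla^2g\,F_x+|F_x|^2-|F_\nu|^2\le-|F|^2.$$

Substituting $E^T\nu=-\nabla g-F_x$ and using strong convexity, we also get

$$B\ge\frac1m|F_x|^2+\langle x,F_x\rangle+\frac m2|x|^2\ge\frac m4|x|^2.$$

Consider the locally Lipschitz Moreau envelope

$$V(s,z)=\min_u\big\{B(u)+K|z-u|^2/s\big\}.$$

It satisfies $V(s,z)\le K|z|^2/s$ and $V(1,z)\ge c|x|^2$. At a minimizer, $\nabla B(u)=2K(z-u)/s$, so $K|z-u|^2/s^2\le|F(u)|^2$.

Fix $t$ and put $s=1+t-\tau$. Moving the minimizer with velocity $F(u)$ shows that, for almost every $\tau$,

$$\frac{dV}{d\tau}\le-|F(u)|^2+\frac{K|z-u|^2}{s^2}+\frac{2K}s\big\langle z-u,\;F(z)-F(u)+(d,0)\big\rangle\le\frac{K}{2ms}.$$

The last step uses $\langle z-u,F(z)-F(u)\rangle\le-m|x-u_x|^2$. Hence, for $0\le T\le t$,

$$|x(t)|^2\le\frac{C|z(t-T)|^2}{1+T}+C\log(1+T).$$

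Lemma 7 gives $|z|\le C\underline\sigma^{-2}$. Taking $T=\min(t,\underline\sigma^{-4})$ proves the upper bound.

For the lower bound, use the rates $\mu_j$ of Lemma 5 with $j=1,2,4,\dots\le J$. On each of the disjoint intervals $(-2/\mu_j,-1/\mu_j)$, let $d$ be a unit eigenvector of $E^TE$ for $\sigma_j^2$. The step response of that mode is $(e^{-\mu_jt}-e^{-(1-\mu_j)t})/(1-2\mu_j)$. Each pulse therefore leaves at time $0$ an error of at least $e^{-1}-e^{-2}-e^{-4}>1/5$. These errors are orthogonal, so $|x(0)|^2\ge c\log n$. ∎

### B. Approximate and modified PD systems

We now ask whether a different algorithm could do better. Consider algorithms that evaluate the gradient at $x$ and are otherwise linear and time-invariant, with coefficients that are functions of $E^TE$. Absorb the term $ax$ of the gradient into the linear part. The error from rest then obeys

$$x=k*w,\qquad w=(aI-H(t))x+d.\tag{14}$$

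On the eigenspace of $E^TE$ for $\sigma^2$, the operator $k*$ is convolution with a locally integrable causal scalar kernel $k_\sigma$. We call the family $(k_\sigma)$ a *linear scheme*. It is fixed independently of the network. Its *peak gain* on a network is the supremum of $|x(t)|$ over $t$, over $|d|\le1$, and over continuous admissible $H$ with one block per agent.

A scheme is *exact* if $k_\sigma\in L^1(0,\infty)$ for $\sigma$ in some interval $[0,\bar\sigma]$, if $k_\sigma\to k_0$ in $L^1_{\rm loc}$ as $\sigma\to0$, and if

$$\int k_0=\frac1a,\qquad \int k_\sigma=0\quad(0<\sigma\le\bar\sigma).$$

The last two conditions say that it correctly minimizes $\frac a2|x|^2-\langle w,x\rangle$ subject to $Ex=0$.

An exact scheme is *diffusive* if it has a single slow pole, in the sense that

$$k_\sigma(t)=k^{\rm f}_\sigma(t)-\alpha_\sigma\lambda_\sigma e^{-\lambda_\sigma t},\qquad |k^{\rm f}_\sigma(t)|\le Ce^{-ct}.$$

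Here $\lambda_\sigma$ is a $C^1$ function of $\sigma^2$ with $\lambda_0=0$ and positive derivative. Constants in this subsection may depend on the scheme. Exactness implies $\alpha_\sigma=\int k_\sigma^{\rm f}\to1/a$ as $\sigma\to0$.

For example, add an augmentation $\frac\varrho2|Ex-q|^2$ to the cost, and pass the multipliers through a first-order lag $T$, as in the turbine model of [1]. The transfer function is

$$\hat k_\sigma(p)=\frac{p(1+Tp)}{p(p+a+\varrho\sigma^2)(1+Tp)+\sigma^2}.$$

For any fixed $\varrho,T\ge0$, exactly one simple pole tends to zero with $\sigma$, and the scheme is diffusive.

**Theorem 10.** *For every diffusive scheme and every $\vartheta\in(0,\theta)$, the peak gain on the $n$-ring with local dimension $O(n)$ is at least $c_\vartheta n^\vartheta$ for all large $n$.*

*Proof.* Put $\mu_j=a\lambda_{\sigma_j}$ for $j\le J=\lfloor\delta n\rfloor$, with $\delta>0$ small. Take the weights of Lemma 4 for $\rho=\mu^{\vartheta-1}$. For $s=-t\ge0$, apply the inputs

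$$w_j=\sqrt{c_j}\,W(\mu_js),\qquad W=Y-aY'.$$

Write $u=\mu_js$. Since $\int_0^\infty a^{-1}e^{-v/a}W(u+v)\,dv=Y(u)$, the slow pole contributes $-\alpha_{\sigma_j}\sqrt{c_j}\,Y(u)$ to $x_j$. The fast kernel contributes $\sqrt{c_j}\,\big(\alpha_{\sigma_j}W(u)+O(\mu_je^{-u/2})\big)$. Their sum is

$$x_j=\sqrt{c_j}\,\big(-a\alpha_{\sigma_j}Y'(u)+O(\mu_je^{-u/2})\big).$$

Because $W^2-b^2Y'^2=\Phi$, it follows that

$$|w|^2-b^2|x|^2\le\sum_jc_jF_s(\mu_j),\qquad F_s(\mu)=\Phi(\mu s)+\epsilon e^{-\mu s},$$

where $\epsilon\to0$ as $\delta\to0$.

Let $I_s=\int_0^{\mu_J}\rho\,\Psi(\mu s)\,d\mu$. Integrating (11) by parts gives $\int_0^{\mu_J}\rho\,\Phi(\mu s)\,d\mu\le-(\theta-\vartheta)I_s$. Rescaling $\mu$ by two gives $\int_0^{\mu_J}\rho\,e^{-\mu s}d\mu\le2I_s$. Fix $\delta$ so small that $2\epsilon\le\theta-\vartheta$. Then $\int_0^{\mu_J}\rho F_s\le0$.

The interval $[0,\mu_1]$ contributes $O(\mu_1^\vartheta)$ to this integral. By Lemma 4,

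$$|w(t)|\le b|x(t)|+Cn^{-\vartheta}\quad(t\le0),\qquad |x(0)|\ge c,$$

with constants depending on $\vartheta$. The kernels are integrable and $w\to0$ as $t\to-\infty$. Cutting $w$ off continuously in the remote past therefore preserves both inequalities, with new constants. Lemma 1 now supplies a continuous admissible $H$ for which (14) holds with $|d|\le Cn^{-\vartheta}$. Apply the embedding (10). ∎

Together with Theorem 8(a), this shows that plain PD dynamics has the best exponent among diffusive schemes.

### C. Layered optimization architectures

The recursive estimates of [1] require the coupling between layers to be small. We determine what happens when the layers share a cost and only their time-scales are separated.

Let $\kappa$ be rational, and choose an integer $M$ such that $M/(1+\kappa)$ is a positive integer. Place agents with scalar variables at the leaves of an $M$-ary tree of depth $N$. Let $P_j$ replace each entry of a vector by its average over the subtree rooted at its depth-$j$ ancestor. Thus $P_0$ is the global average and $P_N=I$. The *hierarchy* has the constraint matrix

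$$E=\sum_{j=1}^N\sigma_j(P_j-P_{j-1}),\qquad 0<\sigma_1<\dots<\sigma_N.$$

Layer $j$ equalizes the averages of sibling groups at depth $j$, and higher layers are slower. The amplification per layer turns out to be the Kantorovich ratio $a$.

**Theorem 11.** *(a) Fix an exact scheme, $N\ge1$ and $\epsilon>0$. Suppose $\sigma_N\le\bar\sigma$, and each $\sigma_j$, $j<N$, is sufficiently small given $\sigma_{j+1},\dots,\sigma_N$. Then the peak gain on the hierarchy is at least $(1-\epsilon)a^N$.*

*(b) Let $E$ be any matrix with $N$ distinct nonzero singular values $\sigma_1<\dots<\sigma_N$, where $\sum_j\sigma_j^2\le1/16$. Every solution of (4) from rest satisfies $|x(t)|\le Ca^N\sup|d|$.*

*Proof of (a).* We use a multiplicative cascade, as in a Riesz product. Label the leaves by words of $N$ digits. Let $D_j$ be diagonal, with entry $L$ when the $j$th digit is among the first $M/(1+\kappa)$ values, and $m$ otherwise. Over that digit, these entries have mean $1/a$ and mean square $1$.

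Let $v_0$ be the positive constant unit vector and let $v_j=aD_jv_{j-1}$. Then $P_{j-1}v_j=v_{j-1}$ and $|v_j|=a^j$. Put $x^{(0)}=w^{(0)}=0$ and, for $1\le j\le N$,

$$x^{(j)}=av_{j-1},\qquad w^{(j)}=(aI-D_j)x^{(j)}+v_0=ax^{(j)}-v_j+v_0.$$

These vectors satisfy

$$P_{j-1}\big(w^{(j)}-w^{(j-1)}\big)=a\big(x^{(j)}-x^{(j-1)}\big).\tag{15}$$

Let $w(t)$ and $\bar x(t)$ interpolate them linearly over consecutive intervals of lengths $\tau_1,\dots,\tau_N$, where $\tau_j\ge2\tau_{j+1}$.

For a unit ramp $r_\tau$ of duration $\tau$ and an integrable kernel $k$,

$$\sup_t\Big|k*r_\tau-\Big(\int k\Big)r_\tau\Big|\le\int|k(s)|\min(s/\tau,1)\,ds\longrightarrow0\qquad(\tau\to\infty).$$

Choose the parameters in decreasing order of $j$. Take $\tau_j$ so large that this error is small for $k_0,k_{\sigma_j},\dots,k_{\sigma_N}$. Then require $\sigma_{j-1}$ to be so small that $\int_0^{2\tau_j}|k_\sigma-k_0|$ is small for all $\sigma\le\sigma_{j-1}$.

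At most $2\tau_j$ elapses between the start of ramp $j$ and the end of the last ramp. During this time, the response to ramp $j$ is uniformly close to $a^{-1}P_{j-1}$ times that ramp. By (15), $x=k*w$ is uniformly as close to $\bar x$ as we wish.

On the first interval set $H=D_1$. On interval $j\ge2$, define a diagonal $H(t)$ by requiring that $H\bar x$ interpolate $D_{j-1}x^{(j-1)}$ and $D_jx^{(j)}$ linearly. These $x^{(j)}$ have positive entries, so $H$ is continuous and admissible. By construction $|w-(aI-H)\bar x|\le|v_0|=1$. Thus (14) holds with $|d|\le1+o(1)$, and the final error is $|x^{(N)}|-o(1)=a^N-o(1)$.

*Proof of (b).* Let $|d|\le1$. Put $p=-E^T\nu$, and let $p_i$ be its component in the eigenspace for $\sigma_i^2$. Define $\Gamma_j=\sup_t|p_1+\dots+p_j|$, with $\Gamma_0=0$.

Fix $j$ and abbreviate

$$\lambda=\sigma_j^2,\qquad \Gamma=\Gamma_{j-1},\qquad p_-=\sum_{i<j}p_i,\qquad p_+=p-p_-,\qquad e=x-ap_-.$$

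Consider

$$Z=a\sum_{i\ge j}\frac{|p_i|^2}{\sigma_i^2}+a|x|^2-2\langle p,x\rangle.$$

With $f=Hx-d=p-\dot x$ and $\dot p=-E^TEx$, expansion gives

$$\dot Z=Q(x,f)-|\dot x|^2-|p_+|^2-|e|^2+b^2|p_-|^2+2|Ex|^2.$$

Here $Q(x,f)\le2b|x|+1\le\frac12|e|^2+C(\Gamma+1)$. Since $\|E\|^2\le1/16$, also $2|Ex|^2\le\frac14|e|^2+C\lambda\Gamma^2$. Hence

$$\dot Z\le-\big(|p_+|^2+\tfrac14|e|^2\big)+(b^2+C\lambda)\Gamma^2+C(\Gamma+1).$$

Young's inequality in the definition of $Z$ gives

$$(1-\lambda)|p_j|^2-\lambda\Gamma^2\le\frac\lambda aZ\le(1+\lambda)\big(|p_+|^2+\tfrac14|e|^2\big)+C\lambda\Gamma^2.$$

The right inequality turns the bound on $\dot Z$ into a linear differential inequality for $Z$, with $Z(0)=0$. The left inequality then yields

$$|p_j|^2\le(b^2+C\lambda)\Gamma^2+C(\Gamma+1).$$

Because $1+b^2=a^2$, we conclude that $\Gamma_j\le a(1+C\sigma_j^2)\Gamma_{j-1}+C$. As $a>1$ and $\sum\sigma_j^2\le1/16$, iteration gives $\Gamma_N\le Ca^N$. Finally, $\dot x=-Hx+p+d$ implies $|x|\le(\Gamma_N+1)/m$. ∎

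## IV. Illustration: frequency control

In the Automatic Generation Control model of [1], the primal variables are bus frequencies, and the dual variables are line powers and secondary control efforts. The gradient of the cost is the frequency response of the buses. If this response is nonlinear, for instance because of a smoothed governor deadband, then $\kappa$ is the ratio of its largest to its smallest slope in the rescaled model. An additional load fluctuation enters as $d$. The following values come directly from the formulas.

| $\kappa$ | Decay exponent $\gamma$ | Gain exponent $\theta$ | Factor per layer $a$ |
|---|---|---|---|
| 4 | 4/9 | 1/9 | 5/4 |
| 9 | 3/8 | 1/4 | 5/3 |
| 25 | 5/18 | 4/9 | 13/5 |

Take $\kappa=9$. By Theorem 3, the frequencies forget the initial state at least as fast as $t^{-3/8}$, on every grid and under every load profile. By Theorem 8, a bounded additional load changes them by at most a multiple of $\underline\sigma^{-1/4}$, compared with $\underline\sigma^{-2}$ from the exponential rate. The ring examples use vector variables, so we do not claim that these orders are attained in this scalar model.

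## V. Concluding remarks

The worst-case primal errors of PD dynamics are governed by a single exponent, which depends only on the condition number of the cost. The lower bounds exhibit the mechanism. A Hessian that changes along the trajectory transfers error from slow modes to faster ones, and each new time-scale multiplies the error by a fixed factor. This multiplication cannot occur around a fixed optimum. In a hierarchy it persists however widely the layers are separated.

Two questions remain open. The first is the exact exponent on sparse graphs when the local dimension is fixed. Our upper bounds cover that case, but the matching ring examples have growing local dimension. The second is whether a nonlinear local algorithm can avoid the limits of Theorems 10 and 11.
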